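# The Price of Jumps in Large Volatility Matrix Estimation from Noisy and Asynchronous Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimating the integrated volatility matrix of $p$ assets from $n$ noisy, asynchronous prices per asset requires separating volatility from jumps. This paper determines the cost of that separation when volatility is unbounded. We assume $\alpha>1$ moments for the spot variances and four moments for the serially independent noise. We assume $\gamma\ge1$ moments for the integrated absolute drift, the integrated jump activity of order $\beta\in[1,2)$, and the square root of the integrated variance. Up to logarithms, and in the range where it tends to zero, the minimax rate for the largest entrywise error is
$$n^{-(\alpha-1)\vartheta}p^{\kappa},\qquad \vartheta=\frac{2-\beta}{4\alpha-2-\beta},\qquad \kappa=\vartheta+\frac{1-\vartheta}{\gamma}.$$
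Thus even jumps of finite variation rule out the usual rate $n^{-1/4}$. For sparse matrices, we improve the bound of Guo, Li and Tang by powers of both $n$ and $p$, and we find the critical growth exponent of $p$. Our spectral norm rate is also minimax up to logarithms if $\kappa\le1/2$ and the noise may be correlated across assets.

**Keywords:** high-frequency data; minimax rate; jumps; unbounded volatility; large integrated volatility matrix

**MSC:** 60G51; 62C20; 62G05; 62H12

## 1. Introduction

Transaction records now make it possible to measure the daily covariation of thousands of assets. These records contain micro-structural noise, different assets trade at different times, and prices jump. Risk management treats diffusive risk and jump risk differently, so an estimator of the integrated volatility matrix has to handle all three features.

For a single continuous price, noise can be removed by two time scales [1] or by pre-averaging [2], and the optimal rate is $n^{-1/4}$ [3]. Wang and Zou [4] studied large sparse matrices under moment conditions, obtained a rate based on $n^{-1/6}$, and asked for the optimal rates. References [5,6] reached $n^{-1/4}$ for continuous prices. For bounded drift and volatility and sub-Gaussian noise, reference [7] established the minimax rate, which is based on $n^{-1/4}\sqrt{\log p}$. Reference [8] required only four moments of the noise. Reference [9] allowed heavier tails and jumps of bounded intensity, still with bounded volatility. Reference [10] also treats jumps and reports the rates of the continuous case.

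Guo, Li and Tang [11] combined moment conditions of order $\alpha\ge2$ with jumps of finite variation. Under the sparsity condition (8) below, their main theorem gives the rate
$$\pi(p)\,[n^{-1/6}p^{2/\alpha}h_{n,p}]^{1-\delta},\tag{1}$$
where $h_{n,p}\to\infty$ slowly. Consistency then requires $p=o(n^{\alpha/12})$.

However, these works do not show what jumps cost when volatility is unbounded. We prove that they cost a power of $n$, because a short burst of volatility cannot be distinguished from a cluster of small jumps. In the setting of [11], with $\alpha$ moments for the jump variation, we replace the bracket in (1), up to logarithms, by
$$n^{-\frac{\alpha-1}{4\alpha-3}}\;p^{\frac{5\alpha-4}{\alpha(4\alpha-3)}}\ \le\ n^{-1/5}p^{5/(4\alpha)}.\tag{2}$$
The left side is also a lower bound, up to logarithms, for the largest entrywise error. The exponent $\alpha/12$ is replaced by $\alpha(\alpha-1)/(5\alpha-4)$, which is at least twice as large and cannot be increased. The results extend to jumps of infinite variation.

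The estimator is built as follows. First, we average prices over short blocks. Second, we follow each asset by a reference level that moves only when the price has moved, and we accumulate a bounded statistic at these moves. Third, we select the block length for each pair of assets. Finally, we threshold the matrix. The construction draws on pre-averaging [2], truncation [8,12], Zhou's autocovariance correction [13], level-crossing approximations of stochastic integrals [14], Lepski's method [15,16], and thresholding [17]. The idea of hiding variance in small jumps is due to Jacod and Reiß [18], who treated bounded characteristics without noise. Our lower bound carries it to noisy data and to bursts of volatility.

Section 2 describes the model and Section 3 the estimator. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Methodology

### 2.1. Price Model

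On a space with filtration $(\mathcal F_t)_{0\le t\le1}$, the log prices $X_1,\dots,X_p$ satisfy
$$dX_i(t)=b_i(t)dt+(\sigma(t)^Td\mathbf B_t)_i+\int_{|x_i|\le1}x_i\,(\mu-\nu)(dt,dx)+\int_{|x_i|>1}x_i\,\mu(dt,dx).\tag{3}$$
Here $\mathbf B$ is a standard Brownian motion, $b$ and $\sigma$ are progressively measurable, and the jump measure $\mu$ has compensator $\nu(dt,dx)=dt\,F_t(dx)$. With $c=\sigma^T\sigma$, the target is
$$\Gamma=\int_0^1c(t)\,dt.$$
For a fixed $\beta\in[1,2)$, put
$$L_i=\int_0^1|b_i(t)|\,dt+\int_0^1\!\!\int(|x_i|^\beta\wedge1)F_t(dx)\,dt+\Gamma_{ii}^{1/2}.$$

**Remark 1.** The choice $\beta=1$ corresponds to jumps of finite variation. We impose no smoothness on $b$, $\sigma$ or $F$, no independence among them, and no restriction on the sizes of large jumps.

### 2.2. Observed Data

Asset $i$ is observed at its own deterministic times $t_{i,r}$:
$$Y_i(t_{i,r})=X_i(t_{i,r})+\epsilon_i(t_{i,r}).\tag{4}$$
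Throughout, $A\ge3$ is a fixed constant.

**Assumption 1.** The noise is independent of $\mathcal F_1$, with $E\epsilon_i(t_{i,r})=0$ and $E\epsilon_i(t_{i,r})^4\le A$. The noise vectors belonging to distinct times are independent. Noises of different assets at the same time may be dependent.

## 3. The Estimator of the Large Volatility Matrix

Write $\ell=\log n$. For $l=1,\dots,n$, let $\tau_{i,l}$ be the last observation time of asset $i$ in $((l-1)/n,l/n]$, which exists under Assumption 4 below. For a block length $K$, set
$$m=\lfloor n/K\rfloor,\qquad t_k=kK/n,\qquad I_k=(t_{k-1},t_k],\qquad u=\ell^3K^{-1/2}.$$

Let $\mathrm{med}_{i,k}$ be the median of the $K$ values $Y_i(\tau_{i,l})$ with $\tau_{i,l}\in I_k$. Let $T$ be the projection onto $[-\sqrt K,\sqrt K]$. Define $\bar Y_{i,1}=\mathrm{med}_{i,1}$ and
$$\bar Y_{i,k}=\mathrm{med}_{i,k-1}+\frac1K\sum_{\tau_{i,l}\in I_k}T\big(Y_i(\tau_{i,l})-\mathrm{med}_{i,k-1}\big),\qquad 2\le k\le m.$$
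The reference level starts at $Z_{i,1}=\bar Y_{i,1}$ and evolves by
$$Z_{i,k}=\begin{cases}\bar Y_{i,k},&|\bar Y_{i,k}-Z_{i,k-1}|>u,\\ Z_{i,k-1},&\text{otherwise.}\end{cases}$$
In particular, $|\bar Y_{i,k}-Z_{i,k}|\le u$ for every $k$.

Fix a compactly supported $C^2$ function $\psi_0$ with $\psi_0(x)=x$ on $[-3,3]$. Put $\psi(x)=u\psi_0(x/u)$ and $f(x,y)=\psi(x)\psi(y)$. For a pair $(i,j)$, possibly with $i=j$, write $\bar Y_k=(\bar Y_{i,k},\bar Y_{j,k})$ and $Z_k=(Z_{i,k},Z_{j,k})$. Define
$$\tilde\Gamma_{ij}(K)=\sum_{k=2}^{m-1}\big[f(\bar Y_{k+1}-Z_{k-1})-f(\bar Y_{k+1}-Z_k)\big].\tag{5}$$

**Remark 2.** If $Z$ moved in every block and $\psi$ were the identity, (5) would be Zhou's estimator [13] applied to block averages. In (5), a term vanishes unless $Z$ moves. We can therefore use blocks short enough to resolve bursts without accumulating noise during calm periods.

Next we choose $K$. Let $\alpha>1$ and $\gamma\ge1$ be the moment orders in Assumption 3 below, and put
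$$\vartheta=\frac{2-\beta}{4\alpha-2-\beta},\qquad \kappa=\vartheta+\frac{1-\vartheta}{\gamma},\qquad e_n(\xi)=n^{-(\alpha-1)\vartheta}\xi^{\kappa}.\tag{6}$$
Let $K(\xi)=\lceil(\xi^{1/\gamma}/e_n(\xi))^{2/(2-\beta)}\rceil$. If $\xi\ge1$ and $e_n(\xi)\le1$, substitution shows that $K=K(\xi)$ satisfies
$$\xi^{1/\gamma}K^{-(2-\beta)/2}\asymp\xi\,(K^2/n)^{\alpha-1}\asymp e_n(\xi),\qquad e_n(\xi)^{-2}\le K\le2\sqrt n.\tag{7}$$

For each $\xi$ in the grid $\{1,2,4,\dots\}\cap[1,p\ell]$, form the closed interval with center $\tilde\Gamma_{ij}(K(\xi))$ and radius $\ell^9e_n(\xi)$. Take the smallest grid point whose interval has a point in common with those of all larger grid points. Let $\tilde\Gamma_{ij}$ be the midpoint of this common intersection.

**Assumption 2.** For some $0\le\delta<1$, some deterministic $\pi(p)\ge1$, and a random variable $M$ with $EM\le A$,
$$\max_i\sum_{j=1}^p|\Gamma_{ij}|^\delta\le M\pi(p),\tag{8}$$
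with the convention $0^0=0$.

The last step depends on the matrix norm, indexed by $d\in\{2,\infty\}$. Put $\kappa_2=\min(\kappa,1/2)$, $\kappa_\infty=0$, and
$$s_d=\min\Big\{p,\ \big(\pi(p)e_n(p)^{-\delta}\big)^{1/(1-\delta\kappa_d)}\Big\},\qquad q=\lceil s_d\ell\rceil.$$
Let $\lambda_i$ be the $(2q+1)$-th largest of $|\tilde\Gamma_{i1}|,\dots,|\tilde\Gamma_{ip}|$, with $\lambda_i=0$ if $2q\ge p$. The final estimator is
$$\hat\Gamma^{(d)}_{ij}=\tilde\Gamma_{ij}\,1\{|\tilde\Gamma_{ij}|>\lambda_i\vee\lambda_j\}.\tag{9}$$

## 4. Asymptotic Properties

We write $\|\cdot\|_{\max}$ for the largest absolute entry, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. For symmetric matrices, $\|\cdot\|_{\max}\le\|\cdot\|_2\le\|\cdot\|_\infty$.

Limits are taken as $n\to\infty$, with $p$ fixed or growing. The constants $\alpha,\beta,\gamma,\delta,A$ are fixed, and all $O_P$ statements are uniform over the models satisfying the assumptions.

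**Assumption 3.** For some $\alpha>1$ and $\gamma\ge1$,
$$\max_i\sup_tE[c_{ii}(t)^\alpha]\le A,\qquad \max_iE[L_i^\gamma]\le A.$$

When $\gamma\le2\alpha$, the first condition already controls the term $\Gamma_{ii}^{1/2}$ in $L_i$.

**Assumption 4.** Every asset is observed at least once in each interval $((l-1)/n,l/n]$, $1\le l\le n$.

The first result needs no moment assumption on the prices. Define
$$D_{ij}(K)=\frac{1+L_i+L_j}{K^{(2-\beta)/2}}+\int_0^1\Big[\Big(c_{ii}(t)-\frac n{K^2}\Big)_++\Big(c_{jj}(t)-\frac n{K^2}\Big)_+\Big]dt.$$

**Theorem 1.** *Under models (3)–(4) and Assumptions 1 and 4, there is a constant $C$ such that, for all large $n$, all $i,j$, all $\ell^4\le K\le2\sqrt n$ and all $0<\varepsilon\le1$,*
$$P\big(|\tilde\Gamma_{ij}(K)-\Gamma_{ij}|>C\ell^8\varepsilon,\ D_{ij}(K)\le\varepsilon\big)\le Cn^2e^{-\ell^2/2}.$$

**Theorem 2.** *Under models (3)–(4) and Assumptions 1–4, suppose that $e_n(p)\le\ell^{-3}$, and put $R_d=e_n(p)s_d^{1-\kappa_d}$. Then*
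$$\|\tilde\Gamma-\Gamma\|_{\max}=O_P\big(\ell^9e_n(p)\big),\qquad \|\hat\Gamma^{(d)}-\Gamma\|_d=O_P(\ell^{10}R_d),\quad d\in\{2,\infty\}.$$
*Here $R_\infty\le\pi(p)e_n(p)^{1-\delta}$ and, when $\kappa\le1/2$,*
$$R_2=\min\Big\{p\,e_n(1),\ \big[\pi(p)^{1-\kappa}e_n(p)^{1-\delta}\big]^{1/(1-\delta\kappa)}\Big\}.$$

**Theorem 3.** *Let all assets be observed at the times $l/n$, $1\le l\le n$, and suppose that $e_n(p)\le\ell^{-3}$. For all large $n$ and every estimator $\check\Gamma$, the following hold.*

*(a) In some model satisfying Assumptions 1–4, with i.i.d. standard normal noise,*
$$P\big(\|\check\Gamma-\Gamma\|_{\max}\ge e_n(p)/(2\ell^2)\big)\ge1/3.$$

*(b) If $\kappa\le1/2$, then in some model satisfying Assumptions 1–4,*
$$P\big(\|\check\Gamma-\Gamma\|_2\ge R_2/(4\ell^2)\big)\ge1/3.$$

*In both parts the model has zero drift and finitely many jumps.*

**Corollary 1.** *Let $\pi(p)=n^{o(1)}$, and define $\theta^*$ by*
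$$\frac1{\theta^*}=\frac1{\alpha-1}+\frac4{\gamma(2-\beta)}.$$
*If $p\le n^\theta$ for some $\theta<\theta^*$, then $\hat\Gamma^{(\infty)}$ is uniformly consistent under Assumptions 1–4 in all three norms. If $p\ge n^\theta$ for some $\theta>\theta^*$, then no estimator is uniformly consistent in any of them, even for synchronous data with i.i.d. normal noise.*

**Remark 3.** To compare with [11], take $\beta=1$ and $\gamma=\alpha\ge2$. We read the volatility condition of [11] as a condition on the spot variances, as in [4]. Its sampling condition implies Assumption 4 after $n$ is multiplied by a constant. Reference [11] assumes finite variation without stating a bound that is uniform over assets, and Assumption 3 supplies one.

With these choices, $e_n(p)$ is the left side of (2) and $\theta^*=\alpha(\alpha-1)/(5\alpha-4)$. Whenever (1) tends to zero, Theorem 2 applies and improves it by powers of $n$ and $p$. It also needs four noise moments instead of $2\alpha$.

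**Remark 4.** For one asset and $\beta=1$, the minimax rate is $n^{-(\alpha-1)/(4\alpha-3)}$ up to logarithms, which is $n^{-1/5}$ for $\alpha=2$. Hence the rate $n^{-1/4}$ of [5,6] does not survive the addition of finite variation jumps. The lower bound lets jumps cluster in time, as Assumption 3 permits. It does not apply to classes with a uniformly bounded spot jump intensity, such as that of [9].

**Remark 5.** Theorem 3(b) uses noise that is correlated across assets, which is also allowed in [7,9]. If $\delta=0$ and $\pi(p)$ is at most a power of $\log n$, part (a) already shows that both operator norm rates are optimal up to logarithms. This holds for every $\kappa$ and with independent noise.

## 5. Proofs

The letter $C$ denotes a constant that may change from line to line, and $n$ is large. Two lemmas used below are given at the end of the section.

**Proof of Theorem 1.** Put $v=K^{-1/2}$ and $Q=\varepsilon/v^2$, so that $u=\ell^3v$. The index $a$ ranges over $\{i,j\}$, and $X=(X_i,X_j)$. We work on the event $\{D_{ij}(K)\le\varepsilon\}$ and may assume that it is nonempty. Then
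$$v\le v^{2-\beta}\le\varepsilon\le1,\qquad Q\ge1.$$
We apply Lemma 1 at most $Cn^2$ times, always with deterministic bounds, and discard the exceptional events.

Stochastic integrals refer to the filtration $(\mathcal F_t)$ enlarged at time zero by all the noise. By independence, this does not change the characteristics of $X$. In this filtration $Z_k$ is known at time $t_k$.

*Step 1: The price path.* Write $X_a=X_a(0)+N_a+G_a+J_a$, where:

- $N_a$ is the continuous martingale part plus the compensated jumps with $|x_a|\le v$;
- $J_a$ is the sum of the jumps with $|x_a|>v$;
- $G_a$ is absolutely continuous, with derivative $b_a-\int_{v<|x_a|\le1}x_aF_t(dx)$.

Since $L_av\le L_av^{2-\beta}\le\varepsilon$, we have
$$\int_{|x_a|\le v}x_a^2\,d\nu\le\varepsilon,\qquad \int_{|x_a|>v}d\nu\le Q,\qquad \int_0^1|dG_a|\le\frac\varepsilon v,\qquad \langle N_a\rangle_1\le\frac{2\varepsilon^2}{v^2}.\tag{10}$$
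Apply Lemma 1 to the compensated number of jumps of $J_a$, and to the compensated sum of squared jumps of $N_a$. This gives
$$\#\{t:\Delta J_a(t)\ne0\}\le C\ell^2Q,\qquad \sum_t(\Delta N_a(t))^2\le C\ell^2\varepsilon.\tag{11}$$
If $H$ is a union of $k$ intervals of length at most $K/n$, the definition of $D_{ij}(K)$ gives
$$\int_Hc_{aa}(t)\,dt\le kv^2+\varepsilon.\tag{12}$$

Call an interval $(t_k,t_{k'}]$ *quiet* if, on that interval and for both $a$, the process $J_a$ does not jump, $G_a$ has variation at most $v$, and $\langle N_a\rangle$ increases by at most $2v^2$. By Lemma 1, on every quiet interval,
$$\sup_{t_k\le t\le t_{k'}}|X_a(t)-X_a(t_k)|\le C\ell^2v.\tag{13}$$

If $\langle N_a\rangle$ increases by more than $2v^2$ on each of $k$ blocks, then (10) and (12) give $2kv^2\le kv^2+2\varepsilon$, so $k\le2Q$. Together with (10) and (11), this shows that at most $C\ell^2Q$ blocks are not quiet. For intervals of arbitrary length, we use the last bound in (10) instead. It shows that any disjoint family of non-quiet intervals has at most $C\ell^2Q^2$ members.

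*Step 2: The noise.* The probability that at least half of the $K$ noises of asset $a$ in a given block exceed $\sqrt K/4$ in absolute value is at most
$$2^K(256A/K^2)^{K/2}\le e^{-K}.$$
We discard these events. For $\tau_{a,l}\in I_k$ with $k\ge2$, put
$$z_{a,l}=X_a(\tau_{a,l})-\mathrm{med}_{a,k-1},\qquad \eta_{a,l}=\big[T(z_{a,l}+\epsilon_a(\tau_{a,l}))-z_{a,l}\big]1\{|z_{a,l}|\le\sqrt K/2\}.$$
Let $\bar X_{a,k}$ and $\bar\eta_{a,k}$ be the averages of $X_a(\tau_{a,l})$ and $\eta_{a,l}$ over the block. If $I_{k-1}$ and $I_k$ are quiet, then (13) gives $|z_{a,l}|\le\sqrt K/4+C\ell^2v\le\sqrt K/2$. In that case,
$$\bar Y_{a,k}=\bar X_{a,k}+\bar\eta_{a,k}.\tag{14}$$

Let $\mathcal H_k$ be generated by $\mathcal F_1$ and the noise up to time $t_k$. Given $\mathcal H_{k-1}$, the variables $\eta_{a,l}$ of block $k$ are independent for fixed $a$, and they satisfy $|\eta_{a,l}|\le|\epsilon_a(\tau_{a,l})|\wedge2\sqrt K$. When $|z_{a,l}|\le\sqrt K/2$, the variable $\eta_{a,l}$ equals the noise unless the noise exceeds $\sqrt K/2$ in absolute value. The fourth moment bound therefore gives
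$$|E(\bar\eta_{a,k}\mid\mathcal H_{k-1})|\le Cv^3.\tag{15}$$

Let $w_k$ be $\mathcal H_k$-measurable weights bounded by a constant $w$. Revealing the observations one at a time, the sum
$$\sum_kw_k\big[\bar\eta_{a,k+1}-E(\bar\eta_{a,k+1}\mid\mathcal H_k)\big]\tag{16}$$
is the terminal value of a martingale. Its increments are at most $4wv$, and its predictable variation is at most $Cv^2\sum_kw_k^2$. Taking a single nonzero weight, Lemma 1 and (15) give $|\bar\eta_{a,k}|\le C\ell^2v$ for all $k$.

*Step 3: The reference level.* Call $k$ *regular* if $3\le k\le m-1$ and the blocks $I_{k-2},\dots,I_{k+1}$ are quiet. At most $C\ell^2Q$ indices are not regular.

Let $k$ be regular. By (13) and (14), the numbers
$$\bar Y_{a,k-1},\quad \bar Y_{a,k},\quad \bar Y_{a,k+1},\quad X_a(t)\ \ (t_{k-1}\le t\le t_{k+1})$$
lie within $C\ell^2v\le u/8$ of $X_a(t_k)$. Hence they lie within $2u$ of both $Z_{a,k-1}$ and $Z_{a,k}$. Also $|Z_{a,k}-Z_{a,k-1}|\le2u$.

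Suppose that $Z_a$ makes consecutive moves at $k<k'$. Then $|\bar Y_{a,k'}-\bar Y_{a,k}|>u$. If both indices are regular, it follows that $|X_a(t_{k'})-X_a(t_k)|>3u/4$, so $(t_k,t_{k'}]$ is not quiet by (13). These intervals are disjoint. By Step 1,
$$\#\{k:Z_{a,k}\ne Z_{a,k-1}\}\le C\ell^2Q^2.\tag{17}$$

*Step 4: Replacing averages by true prices.* Define
$$S=\sum_{k=2}^{m-1}\big[f(X(t_k)-Z_{k-1})-f(X(t_k)-Z_k)\big].$$
We have $|f|\le Cu^2$, $|\nabla f|\le Cu$ and $|\nabla^2f|\le C$. The non-regular indices thus contribute at most $Cu^2\ell^2Q=C\ell^8\varepsilon$ to $\tilde\Gamma_{ij}(K)-S$.

Put $w_{a,k}=\psi(Z_{a,k}-Z_{a,k-1})$. At a regular index, all arguments of $f$ lie in the region where $f(x,y)=xy$. The contribution of that index is therefore exactly
$$w_{i,k}\big(\bar Y_{j,k+1}-X_j(t_k)\big)+w_{j,k}\big(\bar Y_{i,k+1}-X_i(t_k)\big).$$
By symmetry, it suffices to treat the first product.

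For $t\in I_{k+1}$, let $g(t)\in[0,1]$ be the fraction of the times $\tau_{j,l}\in I_{k+1}$ with $\tau_{j,l}\ge t$. Set
$$\zeta_k=\int_{I_{k+1}}g(t)\,1\{\langle N_j\rangle_t-\langle N_j\rangle_{t_k}\le2v^2\}\,dN_j(t).$$
Lemma 1 gives $|\zeta_k|\le C\ell^2v$ for all $k$. For regular $k$, (14) gives
$$\bar Y_{j,k+1}-X_j(t_k)=\int_{I_{k+1}}g\,dG_j+\zeta_k+\bar\eta_{j,k+1}.$$

After multiplication by $w_{i,k}$ and summation, the first term contributes at most $Cu\varepsilon/v=C\ell^3\varepsilon$. The other two sums can be extended to all $2\le k\le m-1$ at a cost of at most $C\ell^2Q\cdot u\ell^2v=C\ell^7\varepsilon$. We bound the extended sums as follows.

- The stochastic integral $\sum_kw_{i,k}\zeta_k$ has jumps at most $Cuv$. Its predictable variation is at most $Cu^2\langle N_j\rangle_1\le C\ell^6\varepsilon^2$. By Lemma 1, it is at most $C\ell^5\varepsilon$ in absolute value.
- The martingale (16) with $a=j$ and weights $w_{i,k}$ has increments at most $Cuv$. By (17), its predictable variation is at most $Cv^2u^2\ell^2Q^2=C\ell^8\varepsilon^2$. It is also at most $C\ell^5\varepsilon$ in absolute value.
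- By (15) and (17), the conditional means contribute at most $Cv^3u\ell^2Q^2=C\ell^5\varepsilon^2$.

Hence $|\tilde\Gamma_{ij}(K)-S|\le C\ell^8\varepsilon$.

*Step 5: Itô's formula.* Rearranging the sum gives
$$S=\sum_{k=2}^{m-1}\big[f(X(t_k)-Z_{k-1})-f(X(t_{k-1})-Z_{k-1})\big]+O(u^2).$$
For $t\in I_k$, put $U_t=X(t-)-Z_{k-1}$. This process is predictable. Let $c^{ij}$ be the $2\times2$ spot covariance matrix of $(X_i,X_j)$. With integrals and sums taken over $(t_1,t_{m-1}]$, Itô's formula gives
$$\begin{aligned}S={}&\int\nabla f(U)\cdot(dN+dG)+\frac12\int\operatorname{tr}\big(\nabla^2f(U)\,c^{ij}\big)dt\\&+\sum_t\big[f(U_t+\Delta X_t)-f(U_t)-\nabla f(U_t)\cdot\Delta N_t\big]+O(u^2).\end{aligned}$$

As in Step 4, the first integral is at most $C\ell^5\varepsilon$ in absolute value. A term of the last sum is $O(u^2)$ if $J_i$ or $J_j$ jumps, and $O(|\Delta N_t|^2)$ otherwise. By (11), this sum is $O(\ell^8\varepsilon)$.

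The integrand $\frac12\operatorname{tr}(\nabla^2f(U)c^{ij})$ equals $c_{ij}$ on every block with a regular index. Elsewhere, both it and $c_{ij}$ are bounded by $C(c_{ii}+c_{jj})$. Apply (12) to the non-regular blocks together with $(t_m,1]$. It follows that the second term differs from $\Gamma_{ij}$ by at most $C\ell^2\varepsilon$.

Thus $|S-\Gamma_{ij}|\le C\ell^8\varepsilon$. The discarded events have total probability at most $Cn^2e^{-\ell^2/2}$. $\square$

**Proof of Theorem 2.** Put
$$\xi_i=1+\int_0^1c_{ii}(t)^\alpha dt+L_i^\gamma.$$
Then $E\sum_i\xi_i\le Cp$, so $\max_i\xi_i\le p\ell/2$ with probability tending to one.

Since $\kappa\le1$, every grid point satisfies $e_n(\xi)\le\ell^{-2}$. By (7), $K(\xi)$ is admissible in Theorem 1. The inequality $(x-V)_+\le x^\alpha V^{1-\alpha}$ for $x\ge0$, together with (7), shows that
$$D_{ij}(K(\xi))\le Ce_n(\xi)\qquad\text{whenever }\xi\ge\xi_i\vee\xi_j.$$

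The condition $e_n(p)\le1$ makes $p$ at most a power of $n$. We may therefore take a union bound in Theorem 1 over all pairs and grid points. With probability tending to one, $\Gamma_{ij}$ belongs to the interval of every grid point $\xi\ge\xi_i\vee\xi_j$, for all $i,j$. By construction, $\tilde\Gamma_{ij}$ then belongs to the interval of the smallest such grid point. Consequently,
$$|\tilde\Gamma_{ij}-\Gamma_{ij}|\le\rho_i\vee\rho_j,\qquad \rho_i=4\ell^9e_n(\xi_i).\tag{18}$$

Let $\varrho$ be the $\ell^{1/\kappa_d}$-norm of the vector $(\rho_i)$, meaning the maximum when $\kappa_d=0$. Since $\kappa_d\le\kappa$,
$$\max_i\rho_i\le\varrho\le\Big(\sum_i\rho_i^{1/\kappa}\Big)^{\kappa}=4\ell^9e_n\Big(\sum_i\xi_i\Big)=O_P\big(\ell^9e_n(p)\big).\tag{19}$$
This proves the first assertion.

Write $s=s_d$ and $\omega=e_n(p)s^{-\kappa_d}$, so that $R_d=s\omega$. Suppose first that $s<p$. Then $\pi(p)\omega^{-\delta}=s$.

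With probability tending to one, $M\le\ell$. In that case each row of $\Gamma$ has at most $q$ entries exceeding $\omega$ in absolute value. Also, at most $q$ indices satisfy $\rho_j>\varrho q^{-\kappa_d}$. By (18), $\lambda_i\le\omega+\varrho q^{-\kappa_d}+\rho_i$. Hence, for all $i,j$,
$$|\hat\Gamma^{(d)}_{ij}-\Gamma_{ij}|\le\omega+\varrho q^{-\kappa_d}+2\rho_i+2\rho_j.\tag{20}$$

Let $\mathcal S$ be the set of pairs with $\hat\Gamma^{(d)}_{ij}\ne0$ or $|\Gamma_{ij}|>\omega$. It is symmetric and has at most $3q$ elements in each row. By (8), the part of the error matrix outside $\mathcal S$ has both operator norms at most $M\pi(p)\omega^{1-\delta}=MR_d$.

If $s=p$, then $\hat\Gamma^{(d)}=\tilde\Gamma$, so (20) still holds. In this case we let $\mathcal S$ contain all pairs.

It remains to bound the part on $\mathcal S$. For $d=\infty$, (20) gives the bound $Cq(\omega+\varrho)$. For $d=2$ and a unit vector $x$, the Cauchy–Schwarz and Hölder inequalities give
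$$\sum_i\rho_i^2\Big(\sum_{j:(i,j)\in\mathcal S}|x_j|\Big)^2\le3q\max_j\sum_{i:(i,j)\in\mathcal S}\rho_i^2\le(3q)^{2-2\kappa_2}\varrho^2.$$
This controls the term $\rho_i$ in (20), and transposition controls the term $\rho_j$. In both cases the norm of the part on $\mathcal S$ is at most $C(q\omega+\varrho q^{1-\kappa_d})$. By (19), this is $O_P(\ell^{10}R_d)$. $\square$

**Proof of Theorem 3.** We first give a general construction. Take an integer $1\le s\le p$ and put $\xi=p/s$. Let $K$, $\varepsilon$ and $V=n/K^2$ be as in Lemma 2, and suppose that
$$\varepsilon V^{\alpha-1}=o(\xi),\qquad \varepsilon K^{(2-\beta)/2}\ell\log\ell=o(\xi^{1/\gamma}),\qquad s(2\varepsilon)^\delta\le\pi(p).\tag{21}$$

Fix $\lfloor\xi\rfloor$ disjoint groups of $s$ assets. Assets in one group share the same standard normal noise, and all noises are otherwise independent standard normal. Fix also $\lfloor V/\varepsilon\rfloor$ disjoint subintervals of $[0,1]$ of length $\varepsilon/V$.

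At time zero, choose a group $\mathcal G$ and an interval $I$ uniformly and independently. In model $a\in\{1,2\}$, every asset in $\mathcal G$ has the same price $W^{(a)}$ from Lemma 2, and all other prices are zero. Then
$$\Gamma=a\varepsilon\,\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G}^T.$$
By (21), Assumption 2 holds with $M=1$. Assumption 3 also holds, because
$$E[c_{ii}(t)^\alpha]\le\frac2\xi\cdot\frac{2\varepsilon}V(2V)^\alpha=o(1),\qquad E[L_i^\gamma]\le\frac2\xi\big(1+o(\xi^{1/\gamma})\big)^\gamma\le2+o(1).$$

Given $(\mathcal G,I)$, Lemma 2 shows that the two laws of the data are at total variation distance $o(1)$. The two targets differ by $\varepsilon$ in $\|\cdot\|_{\max}$ and by $s\varepsilon$ in $\|\cdot\|_2$. For either norm, consider the event that the error of $\check\Gamma$ is at least half this separation. Its conditional probabilities in the two models sum to at least $1-o(1)$. After averaging over $(\mathcal G,I)$, its probability is at least $1/3$ in one of the models.

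Now choose $K=K(\xi)$ and $\varepsilon=e_n(\xi)/\ell^2$. By (7), $K\varepsilon\ge\ell$, so Lemma 2 applies. The first two conditions in (21) also follow from (7). The third holds whenever $s^{1-\delta\kappa}e_n(p)^\delta\le\pi(p)$.

Taking $s=1$ proves (a). For (b), take $s=\lfloor s_2\rfloor$, which gives
$$s\varepsilon=e_n(p)s^{1-\kappa}/\ell^2\ge R_2/(2\ell^2).\qquad\square$$

**Proof of Corollary 1.** We have $\theta^*=(\alpha-1)\vartheta/\kappa$, so $e_n(n^{\theta^*})=1$. The first assertion follows from Theorem 2.

For the second, use the preceding construction with $s=1$, $\varepsilon=1/4$ and $K=K(n^{\theta^*})$. By (7),
$$V^{\alpha-1}\asymp n^{\theta^*},\qquad K^{(2-\beta)/2}\asymp n^{\theta^*/\gamma}.$$
Thus Lemma 2 applies and (21) holds. In one of the two models, the entrywise error is at least $1/8$ with probability at least $1/3$. $\square$

**Lemma 1** ([19,20]). *Let $N$ be a local martingale in discrete or continuous time, starting at zero, with jumps bounded in absolute value by $z$ and terminal predictable variation $\langle N\rangle$. For $x,y>0$,*
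$$P\big(\sup|N|\ge x,\ \langle N\rangle\le y\big)\le2\exp\Big(-\frac{x^2}{2(y+zx)}\Big).$$
*In particular, for $x=\ell\sqrt y+\ell^2z$ this probability is at most $2e^{-\ell^2/2}$.*

**Lemma 2.** *Let $K\le2\sqrt n$ be a positive integer, let $1/K\le\varepsilon\le1/4$, and put $V=n/K^2$. Let $I\subset[0,1]$ be an interval of length $\varepsilon/V$. There are finite symmetric measures $\nu_1,\nu_2$ satisfying*
$$|I|\int|y|^\beta\nu_a(dy)\le C\varepsilon K^{(2-\beta)/2}\ell\log\ell\tag{22}$$
*with the following property. Let $W^{(a)}$ start at zero, be constant outside $I$, and evolve on $I$ as a symmetric Lévy process with Gaussian variance $aV$ and Lévy measure $\nu_a$. Let $\epsilon_l$ be independent standard normal variables, independent of $W^{(a)}$. Then the total variation distance between the laws of $(W^{(a)}(l/n)+\epsilon_l)_{l\le n}$, $a=1,2$, tends to zero uniformly in $K$, $\varepsilon$ and $I$.*

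**Proof of Lemma 2.** Put $v=K^{-1/2}$, $k=\lceil\ell\rceil$ and $x=v/\ell$. For $1\le r\le k$, let
$$w_r=\frac1{r^2}\prod_{1\le l\le k,\ l\ne r}\frac{l^2}{l^2-r^2},\qquad\text{so that}\qquad |w_r|=\frac{2(k!)^2}{r^2(k-r)!(k+r)!}\le\frac2{r^2}.$$
Lagrange interpolation at zero with the nodes $1^2,\dots,k^2$ gives $\sum_rw_rr^{2j}=1\{j=1\}$ for $1\le j\le k$.

Let $\nu_1$ put mass $V(w_r)_+/(2x^2)$ at each of the points $\pm rx$. Let $\nu_2$ put mass $V(-w_r)_+/(2x^2)$ at the same points. Then
$$\int y^j(\nu_1-\nu_2)(dy)=V\,1\{j=2\},\qquad1\le j\le2k+1.\tag{23}$$
The left side of (22) is at most $2\varepsilon x^{\beta-2}k^{\beta-1}(1+\log k)$, which proves (22). Both measures are supported in $[-2v,2v]$, and
$$|I|\,(\nu_1+\nu_2)(\mathbb R)\le4\varepsilon K\ell^2\le n.$$

Let $\mathbf e_t=(1\{l/n\ge t\})_{l\le n}$. The two observation vectors have a common Gaussian component, with density $\varphi$ and covariance
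$$\Sigma=\mathrm{Id}+V\int_I\mathbf e_t\mathbf e_t^Tdt.$$
Since $|I|\ge K/n$, each $t\in I$ lies in a subinterval of $I$ of length $K/n$. Let $\bar{\mathbf e}$ be the average of $\mathbf e_{t'}$ over that subinterval. Then $|\mathbf e_t-\bar{\mathbf e}|^2\le K+1$. For every $z\in\mathbb R^n$,
$$(z^T\bar{\mathbf e})^2\le\frac nK\int_I(z^T\mathbf e_{t'})^2dt'\le K\,z^T\Sigma z.$$
Hence $(z^T\mathbf e_t)^2\le9K\,z^T\Sigma z$, that is, $\mathbf e_t^T\Sigma^{-1}\mathbf e_t\le9/v^2$.

Write $\partial_t$ for differentiation in the direction $\mathbf e_t$. The $j$-th Hermite polynomial has second moment $j!$ under the standard normal law. Therefore
$$\|\partial_t^j\varphi\|_{L^1}\le\sqrt{j!}\,(3/v)^j.\tag{24}$$

For $0\le\lambda\le1$, let $\Lambda^\lambda$ be a symmetric Lévy process with Gaussian variance $\lambda V$ and Lévy measure $(1-\lambda)\nu_1+\lambda\nu_2$. Let $P_\lambda$ be the law of $\int_I\mathbf e_t\,d\Lambda^\lambda_t$. The two observation densities are $\varphi*P_0$ and $\varphi*P_1$.

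The characteristic exponent of $P_\lambda$ is affine in $\lambda$. Differentiating Fourier transforms in $\lambda$ thus gives
$$\varphi*P_1-\varphi*P_0=\int_0^1\Phi*P_\lambda\,d\lambda,$$
where
$$\Phi=\int_I\Big[\frac V2\partial_t^2\varphi-\int\big(\varphi(\cdot-y\mathbf e_t)-\varphi\big)(\nu_1-\nu_2)(dy)\Big]dt.$$

Expand $\varphi(\cdot-y\mathbf e_t)$ in $y$ to order $2k+1$. By (23), the polynomial terms cancel the term $\frac V2\partial_t^2\varphi$. By (24), for $|y|\le2v$ the remainder has $L^1$-norm at most $6^{2k+2}/\sqrt{(2k+2)!}$. Since $k\ge\log n$,
$$\|\varphi*P_1-\varphi*P_0\|_{L^1}\le\|\Phi\|_{L^1}\le\frac{n\,6^{2k+2}}{\sqrt{(2k+2)!}}\longrightarrow0.\qquad\square$$

## 6. Conclusions

Under the moment conditions of Assumption 3, the accuracy of large volatility matrix estimation is limited by the confusion between bursts of volatility and clusters of small jumps. We determined the resulting entrywise minimax rate up to logarithms, and the critical growth exponent of the dimension when $\pi(p)=n^{o(1)}$. We also determined the spectral norm rate up to logarithms when $\kappa\le1/2$ and the noise may be correlated across assets.

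Several questions remain. First, the logarithmic factors are not optimized, and the tuning uses $\alpha,\beta,\gamma,\delta$ and $\pi(p)$. Second, for $\delta>0$ we have not shown in general that the row-sum rate is optimal, or that the spectral rate is optimal under noise that is independent across assets. Third, classes with a uniform bound on jump activity of order below one are covered by our upper bounds with $\beta=1$, but they may admit faster rates.
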